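\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Budgeted Ensemble Federated Learning: An Independence Number Determines the Minimax Regret for Exp-Concave Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holds $K$ pre-trained models and, in each of $T$ rounds, can transmit only a subset whose cost fits a budget. Ghari and Shen proved a regret bound of order $T^{3/4}$ against the best single model. This paper competes with the best \emph{ensemble} supported on any member of a given family of affordable subsets, and obtains regret $\widetilde O(\sqrt T)$ for bounded convex losses. For exp-concave losses it determines the minimax regret. Join two members of the family when their union is affordable, and let $\alpha$ be the independence number of the resulting graph. For all costs, budgets and families with $\alpha\ge2$, the minimax regret per client lies between $\frac1{20}\sqrt{\alpha T}$ and $(4+o(1))\sqrt{\alpha T}$ as $T\to\infty$. A finite-horizon bound covers budgets that vary over time. The budget is respected in every round.
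\end{abstract}

\section{Introduction}
In federated learning, a server learns from data that remain on its clients \cite{McMahan}. If the predictor is an ensemble of large pre-trained models, the downlink or the clients' memory may hold only some of them. FedBoost \cite{Hamer} therefore transmits a random subset of the models and meets a budget in expectation. The algorithm EFL-FG of Ghari and Shen \cite{GS22} meets the budget in every round. With $O(1)$ clients per round, their Theorem~1 yields regret
\begin{equation}\label{eq:source}
O\Big((\ln K)^{3/4}\,T^{-1/4}\sum_{t=1}^T\alpha(\mathcal G_t)\Big)
\end{equation}
against the best single model. Here $\alpha(\mathcal G_t)$ is the independence number of a feedback graph that their algorithm builds.

Better rates are known for this comparator. Extending prediction with limited advice \cite{Seldin}, Amin et al.\ \cite{Amin} obtain $O(\sqrt{(C/B)T\ln K})$ for total cost $C$ and budget $B$, together with a lower bound $\Omega(\sqrt{CT/B})$. Related $\sqrt T$ bounds for federated model selection appear in \cite{GS24,Li}. For exp-concave losses, Saad and Blanchard \cite{SB} obtain regret independent of $T$ when every pair of experts can be queried together. Unequal costs can violate this requirement, and so can ensembles used as experts. Comparators that combine several coordinates are studied in online sparse linear regression \cite{FKK,Cao}, which concerns the square loss. To our knowledge, the minimax regret for exp-concave losses has not been determined when only some pairs of comparators fit in the budget, even if the comparators are single models.

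We show that it is governed by the independence number of the \emph{compatibility graph}, which joins two candidate supports when they can be transmitted together. There are three results.
\begin{itemize}
\item For the bounded convex losses of \cite{GS22}, Theorem~\ref{th:convex} gives regret $\widetilde O(\sqrt T)$ against the best ensemble.
\item For exp-concave losses, which include the bounded square loss, Theorem~\ref{th:varying} gives regret $O(\sqrt{\ln N\sum_t(\alpha_t-1)})$ plus a term polylogarithmic in $T$. Here $N$ is the number of candidate supports and $\alpha_t$ is the independence number in round $t$. For single models, $\alpha_t\le\alpha(\mathcal G_t)$.
\item For a fixed budget and $\alpha\ge2$, Theorem~\ref{th:minimax} removes the factor $\ln N$ and proves a matching lower bound. This is the main result. The constants in the leading terms are universal, and the lower bound holds for every cost profile.
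\end{itemize}

\section{Problem Statement and Preliminaries}
The server holds models $f_1,\dots,f_K$ with outputs in a Euclidean space and costs $c_1,\dots,c_K$. For $S\subseteq[K]$, let $c(S)=\sum_{k\in S}c_k$, and let $\Delta_S$ be the simplex of probability vectors supported on $S$. A vector $w\in\Delta_{[K]}$ defines the ensemble $f_w=\sum_kw_kf_k$.

In round $t$ the server learns the budget $B_t$. It chooses $S_t$ with $c(S_t)\le B_t$ and $w_t\in\Delta_{S_t}$, and sends these models and weights to a set $\mathbb C_t$ of $n_t\le n$ clients. Client $i$ incurs the convex loss $\cL(f_{w_t}(x_{i,t}),y_{i,t})$. The data, budgets and client sets are arbitrary but do not depend on the server's choices. If they are random, we condition on them. Write
\[
\ell_t(w)=\frac1n\sum_{i\in\mathbb C_t}\cL(f_w(x_{i,t}),y_{i,t}).
\]

Fix a family $\cA$ of $N\ge2$ nonempty subsets of $[K]$, called \emph{candidates}, each of size at most $s$. For $T\ge2$, the regret is
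\[
\cR_T=n\Big(\E\sum_{t=1}^T\ell_t(w_t)-\min_{A\in\cA}\inf_{u\in\Delta_A}\sum_{t=1}^T\ell_t(u)\Big).
\]
If $\cA$ consists of the singletons, this is the regret of \cite{GS22}. If the budget is fixed and $\cA$ consists of the maximal affordable sets, the comparator is the best ensemble that the server could transmit.

A \emph{tangent} at a point $w$ in the relative interior of $\Delta_S$ is an affine function $g\le\ell_t$ on $\Delta_S$ with $g(w)=\ell_t(w)$. The server obtains one by adding the clients' tangents, each of which takes $|S|$ numbers. In our algorithms each client returns at most $|S_t|+1$ numbers, as in \cite{GS22}. For singleton candidates, these are losses of transmitted models, which EFL-FG also collects. For larger candidates they include a tangent, which EFL-FG does not collect. Our lower bound allows the server to see the whole restriction of $\ell_t$ to $\Delta_{S_t}$.

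\section{Ensemble Federated Learning with Compatibility Graphs}
We first define the graph, then describe the algorithms, and finally state their regret bounds.

\subsection{Compatibility Graph Generation}\label{sec:graph}
The graph $G_t$ has vertex set $\cA$. Distinct candidates $A,A'$ are adjacent if $c(A\cup A')\le B_t$. Let $\alpha_t$ be its independence number. Let $\rho_t$ be the least number of groups into which $\cA$ can be partitioned so that the union of each group is affordable. When every candidate is affordable, $\alpha_t\le\rho_t\le N$.

A distribution $p$ on $\cA$ induces a partition into \emph{clusters}. Take a remaining candidate of largest probability as a \emph{center}, remove it together with its remaining neighbors, and repeat. The centers form an independent set, so there are at most $\alpha_t$ clusters. We write $A^\circ$ for the center of the cluster containing $A$. The set $A\cup A^\circ$ is affordable, and $p(A^\circ)\ge p(A)$.

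\subsection{Ensemble Federated Learning}
\textbf{Algorithm 1 (convex losses).} The server keeps a probability measure $\pi_t$ on the disjoint union of the simplices $\Delta_A$, $A\in\cA$. Initially each simplex has mass $1/N$, spread uniformly. Round $t$ has three steps.
\begin{enumerate}
\item Partition $\cA$ into $\rho_t$ groups with affordable unions. Draw group $j$ with probability equal to its $\pi_t$-mass $P_j$.
\item Transmit its union, play the barycenter of $\pi_t$ on the group, and obtain a tangent $g_t$ at that point.
\item Multiply $\pi_t$ on this group by $\exp(-\eta g_t^+/P_j)$, where $g_t^+=\max\{g_t,0\}$, and normalize.
\end{enumerate}
For singleton candidates, the individual losses are used in place of $g_t^+$.

\smallskip
\textbf{Local learners.} The other two algorithms are for $\lambda$-exp-concave losses. Each candidate $A$ has a learner that proposes $v_t(A)\in\Delta_A$, and we write $z_t(A)=\ell_t(v_t(A))$. The learner receives a tangent $g_t$ at its proposal with conditional probability $q_t$; let $I_t$ indicate this event. It also uses nonincreasing \emph{floors} $\mu_t$ with $0<\mu_t\le q_t$. Both $q_t$ and $\mu_t$ are determined before the draw of round $t$. Starting from $Z_0=0$, it proposes the barycenter of the density on $\Delta_A$ proportional to $\exp(\lambda\mu_tZ_{t-1})$, and sets
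\begin{equation}\label{eq:local}
Z_t(v)=Z_{t-1}(v)+\frac{I_t}{\lambda\mu_t}\ln\Big(1+\frac{\lambda\mu_t}{q_t}\big(z_t(A)-g_t(v)\big)\Big).
\end{equation}
Throughout, let
\[
D=1+(s-1)\ln(T+1),\qquad H=\ln N+(s-1)\ln T .
\]

\smallskip
\textbf{Algorithm 2 (exp-concave losses).} Let $0<\eta\le1$ and $\gamma=\lambda/(9N+4D)$, and define
\[
\Psi(p,p')=\frac1\eta\sum_Ap(A)\ln\frac{p(A)}{p'(A)}+\frac1\gamma\sum_A\Big(\frac{p(A)}{p'(A)}-1-\ln\frac{p(A)}{p'(A)}\Big).
\]
Let $p_1$ be uniform on $\cA$. The learner of $A$ uses $q_t=p_t(A)$ and the floor $\mu_t(A)=\min_{t'\le t}p_{t'}(A)$. Round $t$ has four steps.
\begin{enumerate}
\item Form the clusters of $G_t$ induced by $p_t$. Draw $A_t\sim p_t$, and let $Q_t$ be its cluster. Draw $A_t'$ from $p_t$ conditioned on $Q_t$.
\item If $A_t^\circ\in\{A_t,A_t'\}$, transmit $A_t\cup A_t'$ and play $(v_t(A_t)+v_t(A_t'))/2$. Otherwise transmit $A_t\cup A_t^\circ$ and play $v_t(A_t)$.
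\item Obtain $z_t(A_t^\circ)$ and a tangent on $\Delta_{A_t}$ at $v_t(A_t)$. Pass the tangent to the learner of $A_t$.
\item With $d_t(A)=z_t(A)-z_t(A^\circ)$ and $1/\mu_0(A)=0$, set
\[
\hat y_t(A)=\frac{z_t(A^\circ)\ind\{A\in Q_t\}}{p_t(Q_t)},\quad
\hat d_t(A)=\frac{d_t(A)\ind\{A=A_t\}}{p_t(A)},\quad
b_t(A)=\frac D\lambda\Big(\frac1{\mu_t(A)}-\frac1{\mu_{t-1}(A)}\Big).
\]
Let $p_{t+1}$ minimize $\ip p{\hat y_t+\hat d_t-b_t}+\Psi(p,p_t)$ over distributions with all entries at least $1/(NT)$.
\end{enumerate}
The loss of a midpoint is below the average loss of its endpoints. This gain pays for estimating the differences $d_t$, so only the centers contribute a term of order $\sqrt T$.

\smallskip
\textbf{Algorithm 3 (fixed budget).} To remove $\ln N$, this algorithm retires candidates that fall far behind. It treats each connected component of the remaining graph as one bandit arm, weighted by its independence number. With these weights, splitting a component costs nothing. A small bet on each retired candidate protects against its recovery. The full description is in Appendix~\ref{app:minimax}.

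\smallskip
\textbf{Comparison with online learning.} With a feedback graph \cite{Alon}, playing a vertex reveals the losses of all its neighbors. Here the budget may allow only one neighbor at a time, and the independence number arises from the curvature of the loss.

Several of our tools are known. Algorithm~1 is a continuous version of exponential weights with importance sampling \cite{Auer}. Estimating loss differences appears in \cite{TS}, and paying for their variance with midpoints is the idea of Saad and Blanchard \cite{SB}. The local learners adapt universal portfolios \cite{Cover,BK}. Offsetting the regret of rarely updated learners follows \cite{Corral,FGMZ}, and the combination of entropy with a log-barrier follows \cite{BCL,LLZ}. Algorithm~3 uses a weighted form of the square-root potential of \cite{AB}. Its protection of a default strategy is related to the unbalanced regret bounds of \cite{Lattimore}.

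\subsection{Regret Analysis}
We use the following conditions. Those on the loss are required on the convex hull of the models' predictions.\\
\textbf{(a1)} $\cL(\cdot,y)$ is convex.\\
\textbf{(a2)} $\cL(\cdot,y)$ takes values in $[0,1]$.\\
\textbf{(a3)} $c(A)\le B_t$ for every $A\in\cA$ and every $t$.\\
\textbf{(a4)} $\exp(-\lambda\cL(\cdot,y))$ is concave for a known $\lambda\in(0,1]$.

For singleton candidates and nonnegative losses, (a1)--(a3) are the assumptions of \cite{GS22}. Condition (a4) is additional. The square loss on $[0,1]$ satisfies it with $\lambda=1/2$. No Lipschitz condition is needed.

\begin{theorem}\label{th:convex}
Under (a1)--(a3), Algorithm~1 with $\eta=n\sqrt{2H/\sum_t\rho_tn_t^2}$ satisfies
\[
\cR_T\le\sqrt{2H\sum_{t=1}^T\rho_tn_t^2}+n .
\]
The last term can be omitted if $s=1$.
\end{theorem}

\begin{theorem}\label{th:varying}
Let $V=\sum_t(\alpha_t-1)n_t^2$. Under (a1)--(a4), Algorithm~2 with $\eta=\min\{1,n\sqrt{(\ln N)/V}\}$ satisfies
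\[
\cR_T\le2\sqrt{\ln N\sum_{t=1}^T(\alpha_t-1)n_t^2}+\frac{nN(9N+6D)\ln(eT)}{\lambda}.
\]
\end{theorem}

Now fix the costs, $\lambda$, a budget $B_t=B$, and a family $\cA$ satisfying (a3). Take $n_t=n$, and write $G=G_t$ and $\alpha=\alpha_t$. Let $\cR_T^*$ be the infimum over server strategies of the supremum of $\cR_T$ over models, losses and data satisfying (a1), (a2) and (a4).

\begin{theorem}\label{th:minimax}
If $\alpha\ge2$, then
\[
\frac1{20}\min\{\sqrt{\alpha T},T\}\;\le\;\frac{\cR_T^*}{n}\;\le\;4\sqrt{\alpha T}+O(T^{2/5}\ln T),
\]
where the constant in the last term depends only on $N$, $s$ and $\lambda$.
\end{theorem}
\begin{proof}[Proofs]
See Appendices \ref{app:convex}--\ref{app:minimax}.
\end{proof}
If $\alpha=1$, the first term in Theorem~\ref{th:varying} vanishes and the regret is polylogarithmic in $T$.

Consider first singleton candidates. For all parameter values, the bound in \cite[Theorem~1]{GS22} is at least $(\ln K)/\eta+\frac\eta2K\sum_tn_t^2\ge\sqrt{2K\ln K\sum_tn_t^2}$. Since $\rho_t\le K$, Theorem~\ref{th:convex} is never worse. In this case it recovers the rate of \cite{Amin}. Models adjacent in the feedback graph of \cite{GS22} fit in the budget together, so $\alpha_t\le\alpha(\mathcal G_t)$. Under (a4), Theorem~\ref{th:varying} therefore replaces the leading order $\alpha T^{3/4}$ of \eqref{eq:source} by $\sqrt{\alpha T}$, with a graph parameter that is no larger. The leading term also improves on \cite{Amin}. If two models cost $2B/3$ and all others cost $B/3$, their bound has order $\sqrt{KT\ln K}$, and the constant bounds of \cite{SB} do not apply. Here $\alpha=2$, so Theorem~\ref{th:minimax} gives $(4+o(1))\sqrt{2T}$ per client for every $K$.

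Next let $\cA$ consist of all maximal affordable sets. Then $G$ has no edges and $\alpha=\rho_t=N$. The lower bound in Theorem~\ref{th:minimax} shows that, for $T\ge N$, Theorem~\ref{th:convex} is optimal within a factor $O(\sqrt H)$ under (a1)--(a3) alone.

Finally, with equal costs, each model that can be sent beyond the size of the comparator saves a factor of order $\sqrt K$.

\begin{corollary}
Fix integers $s\le m<2s$. Let all costs be $1$, let $B=m<K$, and let $\cA$ consist of all sets of size $s$. For all sufficiently large $T$,
\[
\cR_T^*=\Theta\big(n\sqrt{K^{2s-m}\,T}\big),
\]
with constants depending only on $s$.
\end{corollary}
\begin{proof}
Put $j=2s-m$. Two candidates are adjacent exactly when they share at least $j$ models. Since $m<\min\{K,2s\}$, we have $\alpha\ge2$. Every $j$-set lies in at most one member of an independent set, so $\alpha\le\binom Kj/\binom sj$. A closed neighborhood has at most $\binom sj\binom{K-j}{s-j}$ vertices, so greedy selection gives $\alpha\ge\binom Kj/\binom sj^2$. Now apply Theorem~\ref{th:minimax}.
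\end{proof}

\section{Conclusion}
Under a hard transmission budget, a server can compete with the best affordable ensemble at rate $\widetilde O(\sqrt T)$. For exp-concave losses, the independence number of the compatibility graph determines the coefficient of $\sqrt T$ up to a universal factor. The lower-order terms depend on $N$, so this characterization concerns long horizons. The algorithms keep a state for every candidate, and we make no claim of computational efficiency. The lower bound uses a specially constructed loss with vector outputs; a particular loss, such as the square loss \cite{FKK}, may allow a smaller dependence on $K$. The exact order for convex losses and general families is not settled here.

\begin{thebibliography}{99}
\bibitem{McMahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
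\bibitem{Hamer} J. Hamer, M. Mohri, and A. T. Suresh, ``FedBoost: A communication-efficient algorithm for federated learning,'' in \emph{ICML}, 2020.
\bibitem{GS22} P. M. Ghari and Y. Shen, ``Graph-assisted communication-efficient ensemble federated learning,'' arXiv:2202.13447, 2022.
\bibitem{Seldin} Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, ``Prediction with limited advice and multiarmed bandits with paid observations,'' in \emph{ICML}, 2014.
\bibitem{Amin} K. Amin, S. Kale, G. Tesauro, and D. Turaga, ``Budgeted prediction with expert advice,'' in \emph{AAAI}, 2015.
\bibitem{GS24} P. M. Ghari and Y. Shen, ``Budgeted online model selection and fine-tuning via federated learning,'' arXiv:2401.10478, 2024.
\bibitem{Li} J. Li, Z. Wu, Z. Xu, and I. King, ``On the necessity of collaboration for online model selection with decentralized data,'' arXiv:2404.09494, 2024.
\bibitem{SB} E. M. Saad and G. Blanchard, ``Constant regret for sequence prediction with limited advice,'' arXiv:2210.02256, 2022.
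\bibitem{FKK} D. Foster, S. Kale, and H. Karloff, ``Online sparse linear regression,'' in \emph{COLT}, 2016.
\bibitem{Cao} X. Cao, J. Li, L. Liang, M. Xu, and X. Zhang, ``New lower bound and upper bounds on the regret for online sparse linear regression,'' arXiv:2610.11551, 2026.
\bibitem{Alon} N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir, ``Nonstochastic multi-armed bandits with graph-structured feedback,'' \emph{SIAM J. Comput.}, vol. 46, no. 6, 2017.
\bibitem{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, no. 1, 2002.
\bibitem{TS} T. S. Thune and Y. Seldin, ``Adaptation to easy data in prediction with limited advice,'' in \emph{NeurIPS}, 2018.
\bibitem{Cover} T. M. Cover, ``Universal portfolios,'' \emph{Mathematical Finance}, vol. 1, no. 1, 1991.
\bibitem{BK} A. Blum and A. Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, vol. 35, 1999.
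\bibitem{Corral} A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, ``Corralling a band of bandit algorithms,'' in \emph{COLT}, 2017.
\bibitem{FGMZ} D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, ``Adapting to misspecification in contextual bandits,'' in \emph{NeurIPS}, 2020.
\bibitem{BCL} S. Bubeck, M. B. Cohen, and Y. Li, ``Sparsity, variance and curvature in multi-armed bandits,'' in \emph{ALT}, 2018.
\bibitem{LLZ} C.-W. Lee, H. Luo, and M. Zhang, ``A closer look at small-loss bounds for bandits with graph feedback,'' in \emph{COLT}, 2020.
\bibitem{AB} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{COLT}, 2009.
\bibitem{Lattimore} T. Lattimore, ``The Pareto regret frontier for bandits,'' in \emph{NeurIPS}, 2015.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{th:convex}}\label{app:convex}
The following conventions apply to all the upper bounds. We fix $A^*\in\cA$ and $u\in\Delta_{A^*}$, bound $\E\sum_t(\ell_t(w_t)-\ell_t(u))$, and multiply by $n$. Put $a_t=n_t/n$, so that $0\le\ell_t\le a_t\le1$. The symbol $\E_t$ denotes expectation given the draws before round $t$. Tangents are selected by a fixed rule, so they are also defined for actions that were not drawn. Every draw has finitely many outcomes, so all expectations are finite. The set $\Lambda=(1-\frac1T)u+\frac1T\Delta_{A^*}$ satisfies
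\begin{equation}\label{eq:shrink}
\frac{\operatorname{vol}\Lambda}{\operatorname{vol}\Delta_{A^*}}\ge T^{-(s-1)},\qquad \ell_t\le\ell_t(u)+\frac1T\ \text{ on }\Lambda .
\end{equation}

In Algorithm~1, let $g_t$ denote on each group the tangent at that group's barycenter. Then $0\le g_t^+\le\ell_t$ and $\int g_t^+d\pi_t\ge\int g_t\,d\pi_t=\E_t\ell_t(w_t)$. For singletons, where $\ell_t$ replaces $g_t^+$, the bound $\int\ell_t\,d\pi_t\ge\E_t\ell_t(w_t)$ is Jensen's inequality. Let $\hat g_t$ equal $g_t^+/P_j$ on the drawn group $j$ and zero elsewhere. Then $\E_t\hat g_t=g_t^+$ and $\E_t\int\hat g_t^2d\pi_t\le\rho_ta_t^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\ln\int e^{-\eta\sum_t\hat g_t}d\pi_1=\sum_t\ln\int e^{-\eta\hat g_t}d\pi_t\le\sum_t\int\Big(-\eta\hat g_t+\frac{\eta^2}2\hat g_t^2\Big)d\pi_t .
\]
By restriction to $\Lambda$ and Jensen's inequality, the left side is at least $-H-\eta\sum_t\operatorname{avg}_\Lambda\hat g_t$. Taking expectations and using \eqref{eq:shrink} gives
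\[
\E\sum_t(\ell_t(w_t)-\ell_t(u))\le\frac H\eta+\frac\eta2\sum_t\rho_ta_t^2+1 .
\]
If $s=1$, then $\Lambda=\{u\}$ and the last term is absent. Substituting $\eta$ proves the theorem. \qed

\section{Proof of Theorem \ref{th:varying}}\label{app:varying}
We begin with two lemmas, which are also used for Theorem~\ref{th:minimax}. Both assume (a1), (a2) and (a4).

\begin{lemma}\label{lem:curv}
For all $v,w\in\Delta_{[K]}$,
\begin{equation}\label{eq:mid}
\ell_t\Big(\frac{v+w}2\Big)\le\frac{\ell_t(v)+\ell_t(w)}2-\frac\lambda9\big(\ell_t(v)-\ell_t(w)\big)^2 .
\end{equation}
If $g$ is a tangent on $\Delta_A$ at $w$, then for all $v\in\Delta_A$,
\begin{equation}\label{eq:tan}
1+\lambda\big(\ell_t(w)-g(v)\big)\ge e^{\lambda(\ell_t(w)-\ell_t(v))}.
\end{equation}
\end{lemma}
\begin{proof}
The function $e^{-\lambda\ell_t}$ is the geometric mean of $n$ positive concave functions, of which $n-n_t$ are identically $1$. It is therefore concave. With $d=\ell_t(v)-\ell_t(w)$, this shows that the loss at the midpoint is at most the average loss minus $\lambda^{-1}\ln\cosh(\lambda d/2)$. For $|x|\le1/2$ we have $\ln\cosh x\ge x^2/2-x^4/12\ge4x^2/9$, which gives \eqref{eq:mid}.

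For $0<\delta<1$, apply concavity and $g\le\ell_t$ at the point $(1-\delta)w+\delta v$ to get
\[
1-\delta+\delta e^{\lambda(\ell_t(w)-\ell_t(v))}\le e^{\lambda\delta(\ell_t(w)-g(v))}.
\]
Subtracting $1$, dividing by $\delta$ and letting $\delta\to0$ gives \eqref{eq:tan}.
\end{proof}

\begin{lemma}\label{lem:local}
For every stopping time $\tau\in[T]$, the learner of $A^*$ satisfies
\[
\E\sum_{t\le\tau}\big(z_t(A^*)-\ell_t(u)\big)\le\E\frac{D}{\lambda\mu_\tau}.
\]
\end{lemma}
\begin{proof}
Let $\phi_t(v)$ be the argument of the logarithm in \eqref{eq:local}. It is affine and equals $1$ at $v_t(A^*)$. It is positive by \eqref{eq:tan} and $\mu_t\le q_t$. Integrating against the uniform probability measure on $\Delta_{A^*}$, we get for $t\ge2$
\[
\int e^{\lambda\mu_tZ_t}=\int e^{\lambda\mu_tZ_{t-1}}\le\Big(\int e^{\lambda\mu_{t-1}Z_{t-1}}\Big)^{\mu_t/\mu_{t-1}}.
\]
The equality holds because $v_t(A^*)$ is the barycenter, and the inequality is Jensen's. The equality also holds for $t=1$, with value $1$. Hence $\int e^{\lambda\mu_\tau Z_\tau}\le1$.

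Let $\delta=1/(T+1)$. On $(1-\delta)u+\delta\Delta_{A^*}$ we have $\phi_t\ge(1-\delta)\phi_t(u)$. Since $\mu_\tau\le\mu_t$ for $t\le\tau$, on this set
\[
\lambda\mu_\tau Z_\tau\ge\lambda\mu_\tau Z_\tau(u)+T\ln(1-\delta)\ge\lambda\mu_\tau Z_\tau(u)-1.
\]
The set has measure at least $\delta^{s-1}$, so $Z_\tau(u)\le D/(\lambda\mu_\tau)$.

Finally, $\ln(1+ax)\ge a\ln(1+x)$ for $a\in[0,1]$ and $x>-1$. Together with \eqref{eq:tan}, this gives
\[
\E_t[Z_t(u)-Z_{t-1}(u)]=\frac{q_t}{\lambda\mu_t}\ln\phi_t(u)\ge\frac1\lambda\ln\big(1+\lambda(z_t(A^*)-g_t(u))\big)\ge z_t(A^*)-\ell_t(u).
\]
The event $\{t\le\tau\}$ is determined before round $t$, so summing proves the lemma.
\end{proof}

We now analyze Algorithm~2. The pair $(A_t,A_t')$ is exchangeable, and the condition for playing the midpoint is symmetric. For $A\ne A^\circ$ in a cluster $Q$, the unordered pair $\{A,A^\circ\}$ has probability $2p_t(A)p_t(A^\circ)/p_t(Q)\ge2p_t(A)/N$. By \eqref{eq:mid} and $\gamma\le\lambda/(9N)$,
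\begin{equation}\label{eq:gain}
\E_t\ell_t(w_t)\le\ip{p_t}{z_t}-2\gamma\sum_Ap_t(A)d_t(A)^2 .
\end{equation}

If $b_t(A)>0$, then $p_t(A)=\mu_t(A)$, so $p_t(A)b_t(A)=\frac D\lambda(1-\mu_t(A)/\mu_{t-1}(A))$. Using $1-x\le\ln(1/x)$ for the rounds $t\ge2$, and $\mu_1(A)/\mu_T(A)\le T$, we obtain
\begin{equation}\label{eq:bonus}
0\le p_t(A)b_t(A)\le\frac D\lambda,\qquad\sum_t\ip{p_t}{b_t}\le\frac{ND}\lambda\ln(eT).
\end{equation}

Let $p^*(A)=(1-\frac1T)\ind\{A=A^*\}+\frac1{NT}$. The function $\Psi$ is a Bregman divergence, so the optimality of $p_{t+1}$ gives
\begin{equation}\label{eq:omd}
\ip{p_t-p^*}{\hat y_t+\hat d_t-b_t}\le\Psi(p^*,p_t)-\Psi(p^*,p_{t+1})+\Xi_t,
\end{equation}
where $\Xi_t=\ip{p_t-p_{t+1}}{\hat y_t+\hat d_t-b_t}-\Psi(p_{t+1},p_t)$. To bound $\Xi_t$, pair $\hat y_t$ with the first part of $\Psi$ and $\hat d_t-b_t$ with the second, and maximize the two expressions separately over $p_{t+1}$.

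We have $\hat y_t\ge0$ and $\ip{p_t}{\hat y_t}=z_t(A_t^\circ)\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, the first maximum, taken over all distributions, is
\[
\frac1\eta\ln\sum_Ap_t(A)e^{\eta(\ip{p_t}{\hat y_t}-\hat y_t(A))}\le\eta\operatorname{Var}_{p_t}(\hat y_t)\le\eta a_t^2\Big(\frac1{p_t(Q_t)}-1\Big).
\]
There are at most $\alpha_t$ clusters, so its conditional expectation is at most $\eta a_t^2(\alpha_t-1)$.

Put $x_A=\gamma p_t(A)(\hat d_t(A)-b_t(A))$. Then $|x_A|\le\gamma(1+D/\lambda)\le1/2$. The second maximum, taken over all positive vectors, is
\[
\frac1\gamma\sum_A\big(x_A-\ln(1+x_A)\big)\le\frac1\gamma\sum_Ax_A^2\le2\gamma d_t(A_t)^2+\frac12\ip{p_t}{b_t},
\]
where the last step uses \eqref{eq:bonus} and $2\gamma D/\lambda\le1/2$. In expectation, $2\gamma d_t(A_t)^2$ is canceled by the last term of \eqref{eq:gain}.

Next, $\E_t[\hat y_t+\hat d_t]=z_t$, $\ip{p^*}{z_t}\le z_t(A^*)+1/T$, and $\Psi(p^*,p_1)\le(\ln N)/\eta+(N\ln T)/\gamma$. Moreover,
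\[
\sum_t\ip{p^*}{b_t}\ge\Big(1-\frac1T\Big)\frac D{\lambda\mu_T(A^*)}\ge\frac D{\lambda\mu_T(A^*)}-\frac{ND}\lambda .
\]
Summing \eqref{eq:omd} and using \eqref{eq:gain} and \eqref{eq:bonus} therefore yields
\[
\E\sum_t\big(\ell_t(w_t)-z_t(A^*)\big)\le\frac{\ln N}\eta+\frac{\eta V}{n^2}+\frac{N\ln T}\gamma+\frac{3ND}{2\lambda}\ln(eT)+\frac{ND}\lambda+1-\E\frac D{\lambda\mu_T(A^*)} .
\]
Adding Lemma~\ref{lem:local} with $\tau=T$ cancels the last term and replaces $z_t(A^*)$ by $\ell_t(u)$. For the chosen $\eta$, the first two terms total at most $2\sqrt{V\ln N}/n+\ln N$. The other terms, together with $\ln N$, total at most $N(9N+6D)\ln(eT)/\lambda$. \qed

\section{Proof of Theorem \ref{th:minimax}}\label{app:minimax}

\subsection{Lower Bound}
We use \cite[Theorem~5.1]{Auer}, whose construction has binary rewards. It shows that for every $\alpha\ge2$, every $T$ and every $\alpha$-armed bandit algorithm, some reward sequence in $\{0,1\}^\alpha$ causes expected regret at least $\frac1{20}\min\{\sqrt{\alpha T},T\}$.

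Let $A^1,\dots,A^\alpha$ be independent in $G$. An affordable set contains at most one of them. Let $f_k$ always output the $k$-th unit vector of $\mathbb R^K$, so that $f_w=w$. Let each label encode a vector $r\in\{0,1\}^\alpha$, and define
\[
\omega_r(w)=\min\Big\{1,\sum_{j=1}^\alpha r_j|A^j|\min_{k\in A^j}w_k\Big\},\qquad
\cL(w,r)=-\frac1\lambda\ln\big(e^{-\lambda}+(1-e^{-\lambda})\omega_r(w)\big).
\]
On the simplex, $\omega_r$ is concave with values in $[0,1]$. Hence (a1), (a2) and (a4) hold. In each round, all clients receive the same label.

If $S_t$ contains $A^j$, then on $\Delta_{S_t}$ the loss depends on $r$ only through $r_j$, and it is at least $1-r_j$. If $S_t$ contains no $A^j$, the loss is identically $1$ on $\Delta_{S_t}$. A bandit algorithm can thus simulate any server strategy, pulling arm $j$ in the first case and any arm in the second. Its loss, defined as one minus its reward, is at most $\ell_t(w_t)$. Uniform weights on $A^j$ have loss exactly $1-r_j$. So $\cR_T/n$ is at least the bandit regret, which proves the lower bound.

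\subsection{Description of Algorithm 3}
Set
\[
\varepsilon=T^{-1/5},\quad\zeta=T^{-3/5},\quad\eta=T^{-1/2},\quad\kappa=\frac{\lambda\varepsilon^2}2,\quad F=1+\sqrt{2HNT},\quad\Gamma=F+\frac{s\ln T}\zeta .
\]
We may assume $N^2\varepsilon+\zeta F\le1/4$. This holds for all large $T$, and smaller horizons are absorbed in the remainder term.

The algorithm keeps a set $U_t$ of \emph{active} candidates, with $U_1=\cA$. The other candidates are \emph{retired}. It also keeps a measure $\nu_t$, of total mass $M_t$, on the disjoint union of the retired simplices, with $\nu_1=0$. Each active candidate has scores $Y,L,X$, all initially zero. Let $\sigma$ be the first round $t$ such that
\[
t=T,\qquad\text{or}\quad U_{t+1}=\emptyset,\qquad\text{or}\quad M_{t+1}>\zeta F .
\]
After round $\sigma$ the server runs a fresh copy of Algorithm~1, with each candidate in its own group and tuned for horizon $T$. By Appendix~\ref{app:convex}, its expected regret for the losses $\ell_t$ on the remaining rounds is at most $F$. A round $t\le\sigma$ proceeds as follows.

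\emph{Weights.} Let $Q$ range over the connected components of $G[U_t]$, and let $\alpha(Q)$ be the independence number of $Q$. The increments of $Y$ will be constant on components, and components never merge, so $Y_{t-1}(Q)$ is well defined. Let $P_t$ minimize
\begin{equation}\label{eq:pot}
\sum_Q\Big(P(Q)Y_{t-1}(Q)-\frac2\eta\sqrt{\alpha(Q)P(Q)}\Big)
\end{equation}
over distributions $P$ on the components. On each component, let $h_t$ be the distribution proportional to $e^{-\kappa L_{t-1}}$. For $A\in Q$, put $p_t(A)=P_t(Q)h_t(A)$.

\emph{Action.} Take exactly one of the following actions.
\begin{enumerate}
\item[(i)] For each active $A$, with probability $q_t(A)=\beta_tp_t(A)+\varepsilon$: transmit $A$, play $v_t(A)$, and pass a tangent to its learner. The learner's floor is always $\varepsilon$.
\item[(ii)] For each edge $\{A,A'\}$ of $G[U_t]$, with probability $\varepsilon$: transmit $A\cup A'$, play $(v_t(A)+v_t(A'))/2$, and observe $z_t(A)$ and $z_t(A')$.
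\item[(iii)] For each retired $A$, with probability $\nu_t(\Delta_A)$: transmit $A$, play the barycenter of $\nu_t$ on $\Delta_A$, and obtain a tangent $g_t$ there.
\end{enumerate}
The number $\beta_t$ makes these probabilities sum to one. Since $M_t\le\zeta F$, we have $\beta_t\ge1-N^2\varepsilon-\zeta F\ge1/2$.

\emph{Estimates.} The following quantities are zero unless specified.
\begin{itemize}
\item After action (i) for $A\in Q$, set $\hat y_t=h_t(A)z_t(A)/q_t(A)$ on $Q$, and set $\hat x_t=P_t(Q)\hat y_t(Q)$.
\item Before the draw, fix a spanning tree of each component, with arbitrarily oriented edges. For a tree edge $e=(A,A')$ in $Q$, let $\chi_e$ equal $z_t(A)-z_t(A')$ on the side of $e$ containing $A$, and zero on the other side. After action (ii) for $e$, set $\hat d_t=(\chi_e-\sum_{A''\in Q}h_t(A'')\chi_e(A''))/\varepsilon$ on $Q$.
\item After action (iii) for $A$, set $\hat g_t=g_t^+/\nu_t(\Delta_A)$ on $\Delta_A$.
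\end{itemize}

\emph{Update.} On $U_t$, set
\[
Y_t=Y_{t-1}+\hat y_t,\qquad L_t=L_{t-1}+\hat d_t,\qquad X_t=X_{t-1}+\hat y_t+\hat d_t-\hat x_t .
\]
Retire every active $A$ with $X_t(A)\ge\Gamma$. To obtain $\nu_{t+1}$, multiply $\nu_t$ by $e^{\zeta(\hat x_t-\hat g_t)}$ and add a uniform measure of mass $1/T$ on each newly retired simplex.

\subsection{Upper Bound}
Let $\bar z_t=\ip{p_t}{z_t}$. We first record the properties of the estimates. We have $\E_t\hat x_t=\bar z_t$, $0\le\hat x_t\le2$ and $\E_t\hat g_t=g_t^+$. On a component $Q$, the expectation $\E_t\hat y_t$ is the $h_t$-mean of $z_t$. Across each tree edge, $\sum_e\chi_e$ changes by the same amount as $z_t$, so these two functions differ by a constant on $Q$. Hence $\E_t\hat d_t$ equals $z_t$ minus its $h_t$-mean. Also, $\hat y_t$ and $\hat d_t$ are at most $1/\varepsilon$. For active $A$, it follows that
\begin{equation}\label{eq:X}
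\E_t[X_t(A)-X_{t-1}(A)]=z_t(A)-\bar z_t,\qquad X_t(A)\le\Gamma+2/\varepsilon .
\end{equation}

Let $\tau(A)$ be the last round $t\le\sigma$ with $A\in U_t$. This is a stopping time. Put $\tau=\tau(A^*)$ and
\[
\theta=\Pr(A^*\notin U_{\sigma+1}),\qquad
J_t=\sum_{\text{edges }\{A,A'\}\text{ of }G[U_t]}\big(z_t(A)-z_t(A')\big)^2,\qquad J=\E\sum_{t\le\sigma}J_t .
\]
The next three lemmas compare $\bar z_t$ with the server's loss, with the comparator while it is active, and with the comparator after it retires.

\begin{lemma}\label{lem:server}
\[
\E\sum_{t\le\sigma}(\ell_t(w_t)-\bar z_t)\le N^2(\varepsilon\Gamma+2)+\frac N{\zeta T}+\zeta(N+1)T-\frac{\lambda\varepsilon}9J-\frac{\E M_{\sigma+1}}\zeta .
\]
\end{lemma}
\begin{proof}
Let $e_t(A)=\varepsilon(1+\frac12\deg_{G[U_t]}A)$. Averaging over the actions and using \eqref{eq:mid} gives
\begin{equation}\label{eq:split}
\E_t\ell_t(w_t)-\bar z_t\le\sum_{A\in U_t}e_t(A)(z_t(A)-\bar z_t)-\frac{\lambda\varepsilon}9J_t+\int(g_t^+-\bar z_t)\,d\nu_t .
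\end{equation}
The weights $e_t(A)$ are positive and nonincreasing in $t$. Summation by parts and \eqref{eq:X} therefore give
\[
\sum_{t\le\tau(A)}e_t(A)\big(X_t(A)-X_{t-1}(A)\big)\le e_1(A)(\Gamma+2/\varepsilon).
\]
Since $\sum_Ae_1(A)\le N^2\varepsilon$, the first term of \eqref{eq:split} has expected total at most $N^2(\varepsilon\Gamma+2)$.

For the last term, note that $\zeta(\hat x_t-\hat g_t)\le2\zeta\le1$ and
\[
\E_t\int(\hat x_t-\hat g_t)^2d\nu_t\le\E_t\int(\hat x_t^2+\hat g_t^2)\,d\nu_t\le4M_t+N\le N+1.
\]
Using $e^x\le1+x+x^2$ for $x\le1$, we get
\[
\E_t\int e^{\zeta(\hat x_t-\hat g_t)}d\nu_t\le M_t-\zeta\int(g_t^+-\bar z_t)\,d\nu_t+\zeta^2(N+1).
\]
Retirements add total mass at most $N/T$. Summing over $t\le\sigma$ thus gives
\[
\zeta\,\E\sum_{t\le\sigma}\int(g_t^+-\bar z_t)\,d\nu_t\le\frac NT+\zeta^2(N+1)T-\E M_{\sigma+1}.
\]
Substituting both bounds into \eqref{eq:split} proves the lemma.
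\end{proof}

\begin{lemma}\label{lem:active}
\[
\E\sum_{t\le\tau}(\bar z_t-\ell_t(u))\le4\sqrt{\alpha T}+\frac{\ln N}\kappa+\frac D{\lambda\varepsilon}+\frac{\lambda\varepsilon}{16}J-\Gamma\theta .
\]
\end{lemma}
\begin{proof}
\emph{Between components.} Let $\Phi_t$ be the minimum of \eqref{eq:pot}. Let $\Phi_t^+$ be the minimum over the same components with $Y_t$ in place of $Y_{t-1}$. The minimizer $P_t$ has positive entries. So the value of \eqref{eq:pot} at any $P$ exceeds $\Phi_t$ by the Bregman divergence
\[
\sum_Q\frac{\sqrt{\alpha(Q)}\,\delta_Q^2}{\eta\sqrt{P_t(Q)}},\qquad\text{where }\delta_Q=\sqrt{P_t(Q)}-\sqrt{P(Q)} .
\]
We have $P_t(Q)-P(Q)\le2\sqrt{P_t(Q)}\,\delta_Q$, $\hat y_t\ge0$ and $\alpha(Q)\ge1$. Minimizing over each $\delta_Q$ separately gives
\[
\Phi_t^+\ge\Phi_t+\hat x_t-\eta W_t,\qquad W_t=\sum_QP_t(Q)^{3/2}\hat y_t(Q)^2 .
\]
Moreover, $\E_t\hat y_t(Q)^2\le\sum_{A\in Q}h_t(A)^2/q_t(A)\le2/P_t(Q)$. There are at most $\alpha$ components, so $\E_tW_t\le2\sqrt\alpha$.

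We claim that $\Phi_{t+1}\ge\Phi_t^+$ for $t<\sigma$. Let $Q_1,Q_2,\dots$ be the components of round $t+1$ inside a component $Q$ of round $t$. They inherit the score $Y_t(Q)$. No edge joins two of them, so $\sum_i\alpha(Q_i)\le\alpha(Q)$. By Cauchy--Schwarz,
\[
\sum_i\sqrt{\alpha(Q_i)P(Q_i)}\le\sqrt{\alpha(Q)\textstyle\sum_iP(Q_i)} .
\]
Merging the masses of the $Q_i$ therefore cannot increase the objective, which proves the claim. Since $\Phi_1=-2\sqrt\alpha/\eta$ and $\Phi_\tau^+\le Y_\tau(A^*)$, we obtain
\begin{equation}\label{eq:between}
\sum_{t\le\tau}\hat x_t-Y_\tau(A^*)\le\frac{2\sqrt\alpha}\eta+\eta\sum_{t\le\tau}W_t .
\end{equation}

\emph{Within a component.} Consider the sum of $e^{-\kappa L}$ over the current component of $A^*$. It starts at a value at most $N$, and shrinking the component can only decrease it. On this component, $\hat d_t$ has $h_t$-mean zero, and the length $\xi_t$ of its range satisfies $\E_t\xi_t^2\le J_t/\varepsilon$. By Hoeffding's lemma, the update multiplies the sum by at most $e^{\kappa^2\xi_t^2/8}$. Hence
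\begin{equation}\label{eq:within}
-L_\tau(A^*)\le\frac{\ln N}\kappa+\frac\kappa8\sum_{t\le\tau}\xi_t^2 .
\end{equation}

\emph{Retirement.} Let $\Sigma\ge0$ be the sum of the right sides of \eqref{eq:between} and \eqref{eq:within}. Then $-X_\tau(A^*)\le\Sigma$. If $A^*$ retires, then $\Gamma-X_\tau(A^*)\le0\le\Sigma$. So on every outcome,
\[
-X_\tau(A^*)+\Gamma\,\ind\{A^*\notin U_{\sigma+1}\}\le\Sigma .
\]
We have $\E\Sigma\le4\sqrt{\alpha T}+(\ln N)/\kappa+\lambda\varepsilon J/16$. By \eqref{eq:X}, $-\E X_\tau(A^*)=\E\sum_{t\le\tau}(\bar z_t-z_t(A^*))$. Adding Lemma~\ref{lem:local} with floor $\varepsilon$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:retired}
\[
\E\sum_{\tau<t\le\sigma}(\bar z_t-\ell_t(u))\le1+\frac{s\ln T}\zeta\,\theta .
\]
\end{lemma}
\begin{proof}
If $A^*$ does not retire, the sum is empty. Otherwise,
\[
\frac1T\operatorname{avg}_{\Delta_{A^*}}\exp\Big(\zeta\sum_{\tau<t\le\sigma}(\hat x_t-\hat g_t)\Big)=\nu_{\sigma+1}(\Delta_{A^*})\le M_{\sigma+1}\le e^{2\zeta}\zeta F+\frac NT\le1 .
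\]
By restriction to $\Lambda$, \eqref{eq:shrink} and Jensen's inequality,
\[
\sum_{\tau<t\le\sigma}\big(\hat x_t-\operatorname{avg}_\Lambda\hat g_t\big)\le\frac{s\ln T}\zeta .
\]
The event $\{\tau<t\le\sigma\}$ is determined before round $t$. On it, the summand has conditional expectation $\bar z_t-\operatorname{avg}_\Lambda g_t^+\ge\bar z_t-\ell_t(u)-1/T$. Taking expectations proves the lemma.
\end{proof}

It remains to account for the rounds after $\sigma$. If $\sigma<T$, then either $M_{\sigma+1}>\zeta F$ or every candidate, including $A^*$, has retired. By Markov's inequality,
\[
\E\sum_{t>\sigma}(\ell_t(w_t)-\ell_t(u))\le F\Pr(\sigma<T)\le\frac{\E M_{\sigma+1}}\zeta+F\theta .
\]
Add this inequality to Lemmas~\ref{lem:server}--\ref{lem:retired}. The terms in $\E M_{\sigma+1}$ cancel. The terms in $\theta$ cancel by the definition of $\Gamma$, and the coefficient of $J$ is negative. Therefore
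\[
\E\sum_{t=1}^T(\ell_t(w_t)-\ell_t(u))\le4\sqrt{\alpha T}+\frac{\ln N}\kappa+\frac D{\lambda\varepsilon}+N^2(\varepsilon\Gamma+2)+\frac N{\zeta T}+\zeta(N+1)T+1 .
\]
With the chosen parameters, every term after the first is $O(T^{2/5}\ln T)$. This proves Theorem~\ref{th:minimax}. \qed

\end{document}
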